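# Counting Distant Queries: A Short Analysis of Cooperative Inverse Decision Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative inverse decision theory (CIDT) learns an expert's decision threshold by choosing which examples the expert classifies. Its main convergence theorem, due to Robertson, Zhang and Koyejo, bounds the error of probabilistic bisection with sequential voting for experts with uncertain preferences. The existing proof rests on a difficult theorem about geometric convergence of the queries. We give a short, self-contained proof that does not need geometric convergence. One concavity argument shows that the expected number of queries at distance at least $\epsilon$ from the threshold is $O(\log(1/\epsilon))$, and the theorem follows by integration. The error after $T$ classifications is at most $BT^{-\delta}$ at all stages simultaneously, over the full original range of $\delta$, with $\mathbb E[B]$ bounded uniformly over thresholds. The printed theorem asserts that the normalized error tends to zero. We prove this at every exponent below $\delta$, and show by example that it is false at $\delta$ itself. We also give a direct proof of the optimality theorem for the noiseless game.

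## 1 INTRODUCTION

An expert who classifies examples reveals how they trade false positives against false negatives. For common performance metrics this trade-off is a single threshold $\tau^*\in(0,1)$ on the likelihood of the positive class. The CIDT framework of [Robertson et al., 2023] elicits $\tau^*$ interactively. Its authors give two guarantees of their own. Their Theorem 4.1 says that truthful answers and bisection form an optimal joint policy. Their Theorem 4.5, the general result and our main subject, gives a convergence rate for experts whose answers may approach coin flips near $\tau^*$.

Most of the work behind that rate is imported. The proof uses the theorem of [Frazier et al., 2019] that the queries of probabilistic bisection converge geometrically. That theorem controls the *last time* a query lands far from $\tau^*$. However, the error of the estimator is bounded by a sum over the queries, and a sum does not depend on the order of its terms. It is enough to know *how many* queries land far away, which is a much easier question. Our contributions are the following.

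1. **A Counting Lemma.** We bound the expected number of distant queries with a single potential function (Lemma 4.4).
2. **Short Proofs of the Guarantees.** We deduce the convergence theorem in a few lines, in a form stronger than the earlier argument gives (Theorem 4.5). We also prove the optimality theorem against all joint policies (Theorem 4.1). Both theorems keep their original numbers. The only outside tools are textbook probability inequalities.
3. **A Correction.** The printed convergence theorem claims a limit of zero, whereas its proof argues for boundedness. We show that the limit claim fails, both almost surely and in expectation (Proposition 5.1).

## 2 RELATED WORK

The probabilistic bisection algorithm (PBA) originates in coding with feedback [Horstein, 1963]. For constant noise and a random target, its expected error decays geometrically [Waeber et al., 2013]. A recent paper obtains geometric convergence by describing how the queries oscillate about the target [ICML, 2026]; we rely on its abstract for this description. Our proof uses no convergence theorem for the queries.

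The closest work is [Frazier et al., 2019], which analyzes the PBA with sequential tests and a weighted estimator. It proves tightness of the normalized error under a linear margin condition, and [Robertson et al., 2023] adapt that argument to polynomial margins. The underlying geometric convergence theorem takes nine lemmas in the arXiv version. These show that the queries spend a positive fraction of the time on each side of the target, construct two stopped supermartingales, and bound the number and lengths of excursions. We borrow two ideas from this work: conditioning the belief on one side of the target, and bounding the estimator's error by a series. Lemma 4.4 replaces all nine lemmas. An application of Markov's inequality replaces the asymptotic theory of test lengths. We also drop two assumptions of [Frazier et al., 2019]: that the update confidence is strictly below the test confidence, and that the target is never queried.

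Logarithmic potentials that drift at the channel capacity are classical in discrete noisy search [Burnashev and Zigangirov, 1974]. Counting queries also has precedents. [Gretta and Price, 2024] count good queries in a discrete Bayesian search, compensating for the potential lost on those queries. [Paes Leme et al., 2022] count queries outside an $\epsilon$-ball for a different algorithm, built on a "window median." Our observation is that the logarithm of the *one-sided conditional* mass never drifts in the wrong direction, even when the query is close to the target. So no compensation or change of algorithm is needed.

## 3 LEARNING A THRESHOLD FROM DECISIONS

This section fixes notation. All logarithms are natural.

### 3.1 Classifications as Comparisons

A query at $\tau\in(0,1)$ shows the expert a fresh example with positive likelihood $\tau$. The expert returns $1$ with probability $Z(\tau)$ and $0$ otherwise, independently of earlier classifications. For $\tau\ne\tau^*$, we call an answer *correct* if it equals $\mathbb I(\tau>\tau^*)$.

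### 3.2 Probabilistic Bisection

Fix a confidence level $\alpha\in(1/2,1]$ and put $\beta=1-\alpha$. The PBA maintains a belief distribution $\mu_n$ on $[0,1]$ with density $f_n$.

**Algorithm 1: Probabilistic Bisection.** Start from $f_0=1$. For $n=0,1,\dots$:

1. Let $\tau_n$ be the median of $\mu_n$, and obtain an answer $Y_n\in\{0,1\}$ at $\tau_n$.
2. If $Y_n=1$, multiply the density by $2\alpha$ to the left of $\tau_n$ and by $2\beta$ to the right. If $Y_n=0$, exchange the two factors.

Thus mass moves toward the side that the answer indicates, as in Section 3.2 of [Robertson et al., 2023]. (Their pseudocode interchanges the two labels.) We write $d_n=|\tau_n-\tau^*|$, and $\mathcal G_n$ for the history before stage $n$.

## 4 COOPERATIVE INVERSE DECISION THEORY

We first treat the noiseless game and then uncertain preferences. All proofs are in the appendix.

### 4.1 The Framework

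A demonstrator H knows $\tau^*$ and an imitator R does not. In each of $T$ rounds, R presents an example and H returns one bit. Then R announces $\tau^R$, and both players receive $-|\tau^R-\tau^*|$. The value of a joint policy is its expected reward, which equals the posterior expected reward averaged over transcripts.

**Theorem 4.1.** *Let $\tau^*$ be uniform on $[0,1]$ and let $T\in\mathbb N$. Every joint policy, randomized or not, has $\mathbb E|\tau^R-\tau^*|\ge 2^{-T-2}$. Equality holds when H answers $\mathbb I(\tau\ge\tau^*)$ and R runs the PBA with $\alpha=1$ and announces its final median.*

The proof is the standard covering argument from quantization theory (see [Graf and Luschgy, 2000]). It needs no induction over rounds and no separate argument that H should be truthful.

### 4.2 Uncertain Preferences

A decision rule is *cumulative* if $Z$ is nondecreasing. This covers noisy experts and groups of experts. The convergence theorem also assumes a margin, which is the only property of $Z$ that we use.

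**Definition 4.2.** The expert has *margin* $(c,\gamma)$, where $c>0$ and $\gamma\ge1$, if a single classification at any $\tau\neq\tau^*$ is correct with probability at least $\frac12+c|\tau-\tau^*|^\gamma$.

### 4.3 Implementation by Voting

Single classifications near $\tau^*$ can be unreliable, so R aggregates them. Fix $\kappa\in(0,1)$ and $\alpha\in(1/2,\,1-\kappa/2]$. A *vote* at $\tau$ collects classifications $h_1,h_2,\dots$ and sets

$$S_m=\sum_{j=1}^m(2h_j-1),\qquad k_m=\sqrt{2m\log\frac{m+1}{\kappa}},\qquad N=\inf\{m\ge1:|S_m|\ge k_m\}.$$

It stops after $N$ classifications and returns $\mathbb I(S_N>0)$.

**Algorithm 2: CIDT with Voting.** Run Algorithm 1, taking $Y_i$ to be the result of a vote at $\tau_i$. Let $N_i$ be the length of that vote. After $n$ stages, the number of classifications used and the estimate are

$$T_n=\sum_{i<n}N_i,\qquad \hat\tau_n(\delta)=\frac{\sum_{i<n}N_i^\delta\,\tau_i}{\sum_{i<n}N_i^\delta}.$$

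A vote exactly at $\tau^*$ might never end. In that case we freeze the belief and take all later queries and estimates to be $\tau^*$. A product containing a zero distance is always read as zero.

**Lemma 4.3.** *Suppose the expert has margin $(c,\gamma)$, and let $0<\delta<1/(2\gamma)$. There are $s>0$ and $K<\infty$, depending only on $c,\gamma,\delta,\kappa$, such that a vote at distance $d>0$ from $\tau^*$*

*(a) ends almost surely, with $\mathbb E[N^\delta]\,d\le Kd^{s}$;*

*(b) is correct with probability at least $1-\kappa/2$.*

Part (b) is the known calibration of this test [Robbins, 1970, Frazier et al., 2019]. We include its proof for completeness.

### 4.4 Performance Guarantees

Let $C=\alpha\log(2\alpha)+\beta\log(2\beta)>0$. This is the capacity of the binary symmetric channel with error probability $\beta$.

**Lemma 4.4.** *Fix $\tau^*\in(0,1)$ and run Algorithm 1 with $\alpha\in(1/2,1)$. Suppose that whenever $\tau_n\ne\tau^*$, the answer $Y_n$ is correct with probability at least $\alpha$ given $\mathcal G_n$. Then for every $\epsilon\in(0,1)$,*

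$$\mathbb E\,\#\{n\ge0: d_n\ge\epsilon\}\le\frac2C\log\frac1\epsilon. \tag{1}$$

Integrating (1) shows that $\sum_n d_n^s$ has finite mean for every $s>0$. Lemma 4.3 says that stage $n$ contributes at most $Kd_n^s$ in expectation to the weighted error. Together they give the main theorem.

**Theorem 4.5.** *Suppose the expert has margin $(c,\gamma)$, and let $0<\delta<1/(2\gamma)$. Then Algorithm 2 satisfies*

$$\mathbb E\Big[\sup_{n\ge1}\,T_n^{\delta}\,|\hat\tau_n(\delta)-\tau^*|\Big]\le\frac{2K}{Cs}, \tag{2}$$

*with $K$ and $s$ as in Lemma 4.3. Consequently, for every $r<\delta$,*

$$T_n^{r}\,|\hat\tau_n(\delta)-\tau^*|\to0\quad\text{almost surely and in expectation.} \tag{3}$$

In particular, the error is $o(T_n^{-r})$ for any desired $r<1/(2\gamma)$, on choosing the weight $\delta$ between $r$ and $1/(2\gamma)$. The argument in [Robertson et al., 2023] concludes that the supremum in (2) is almost surely finite. Bound (2) adds that it has a finite mean, uniformly over thresholds and over experts with the given margin.

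## 5 A COUNTEREXAMPLE AT THE ENDPOINT

Equation (9) of [Robertson et al., 2023] is printed as $\mathbb E[T_{n-1}^\delta|\hat\tau_n(\delta)-\tau^*|]\to_{a.s.}0$. This can be read as convergence in expectation or as almost sure convergence. Either reading implies convergence in probability, which can fail.

**Proposition 5.1.** *There are a cumulative decision rule with margin $(1,2)$ and a choice of $\kappa$, with $\alpha=1-\kappa/2$, for which the following holds. For every $\delta\in(0,1/4)$, the sequence $T_{n-1}^\delta|\hat\tau_n(\delta)-\tau^*|$ does not converge to zero in probability.*

The same is then true with $T_n$ in place of $T_{n-1}$, so the indexing convention does not matter. Hence (3) cannot be extended to $r=\delta$, and boundedness is the correct conclusion at that exponent. The example plays no part in the proof of Theorem 4.5.

## 6 LIMITATIONS

Lemma 4.4 does not say when the distant queries occur. It therefore does not reprove the geometric convergence theorem of [Frazier et al., 2019], but only removes the need for it. Our constant grows without bound as $\delta$ approaches $1/(2\gamma)$, and we make no claim at that weight. Like the original analysis, ours assumes that independent classifications are available at any requested likelihood.

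## 7 CONCLUSIONS

The convergence rate of CIDT depends only on how many queries fall at each distance from the threshold and on how long a vote takes there. The first quantity is controlled by one concave function, and the second by Markov's inequality. This gives a short proof and a bound that holds at all stages simultaneously.

## References

[Burnashev and Zigangirov, 1974] Burnashev, M. V. and Zigangirov, K. Sh. (1974). An interval estimation problem for controlled observations. *Problemy Peredachi Informatsii*, 10(3):51–61.

[Frazier et al., 2019] Frazier, P. I., Henderson, S. G., and Waeber, R. (2019). Probabilistic bisection converges almost as quickly as stochastic approximation. *Mathematics of Operations Research*, 44(2):651–667. arXiv:1612.03964.

[Graf and Luschgy, 2000] Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.

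[Gretta and Price, 2024] Gretta, L. and Price, E. (2024). Sharp noisy binary search with monotonic probabilities. In *ICALP 2024*. arXiv:2311.00840.

[Hoeffding, 1963] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30.

[Horstein, 1963] Horstein, M. (1963). Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9(3):136–143.

[ICML, 2026] Probabilistic bisection algorithm provably achieves exponential convergence (2026). In *International Conference on Machine Learning*. icml.cc/virtual/2026/poster/63131.

[Paes Leme et al., 2022] Paes Leme, R., Podimata, C., and Schneider, J. (2022). Corruption-robust contextual search through density updates. In *Conference on Learning Theory*. Extended version: arXiv:2206.07528.

[Robbins, 1970] Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41(5):1397–1409.

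[Robertson et al., 2023] Robertson, Z., Zhang, H., and Koyejo, O. (2023). Cooperative inverse decision theory for uncertain preferences. In *International Conference on Artificial Intelligence and Statistics*, PMLR 206.

[Waeber et al., 2013] Waeber, R., Frazier, P. I., and Henderson, S. G. (2013). Bisection search with noisy responses. *SIAM Journal on Control and Optimization*, 51(3):2261–2279.

## A PROOFS

Besides Markov's inequality, we use two standard facts.

- *Ville's inequality.* A nonnegative martingale with mean one ever reaches $1/\kappa$ with probability at most $\kappa$.
- *Hoeffding's inequality* [Hoeffding, 1963]. If $X_m$ are partial sums of independent centered variables, each confined to an interval of length $2$, then $\mathbb P(\max_{m\le\ell}X_m\ge x)\le e^{-x^2/(2\ell)}$ for $x\ge0$.

### A.1 Proof of Theorem 4.1

*Proof.* Condition on all of R's randomness, including that used to draw examples. This is independent of $\tau^*$. The announcement is now a function of $T$ bits, so it lies in a fixed set of at most $2^T$ points, whatever H does. The points within distance $t$ of that set have total length at most $2^{T+1}t$. Hence

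$$\mathbb E|\tau^R-\tau^*|=\int_0^\infty\mathbb P(|\tau^R-\tau^*|>t)\,dt\ge\int_0^{2^{-T-1}}(1-2^{T+1}t)\,dt=2^{-T-2}.$$

Truthful bisection announces the midpoint of the dyadic interval of length $2^{-T}$ containing $\tau^*$. Its error is uniform on $[0,2^{-T-1}]$, so it attains the bound. □

### A.2 Proof of Lemma 4.3

*Proof.* (a) The walk $S_m$ has drift $\theta=2Z(\tau)-1$, with $|\theta|\ge2cd^\gamma$, and variance at most $m$. If $N>m$, then $|\theta|m\le k_m+|S_m-\theta m|$. Markov's inequality gives

$$\mathbb P(N>m)\le\frac{k_m+\sqrt m}{|\theta|\,m}. \tag{4}$$

Fix $\rho\in(\gamma\delta,1/2)$. Since $k_m=O(\sqrt{m\log(m+1)})$, there is $K_0\ge1$ such that $\mathbb P(N>t)\le K_0d^{-\gamma}t^{-\rho}$ for all real $t>0$. (For $t<1$ this is trivial.) As $\rho>\delta$,

$$\mathbb E[N^\delta]\le\int_0^\infty\min\{1,\,K_0d^{-\gamma}u^{-\rho/\delta}\}\,du=\frac{\rho}{\rho-\delta}\,(K_0d^{-\gamma})^{\delta/\rho}.$$

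This is (a), with $s=1-\gamma\delta/\rho>0$.

(b) First suppose the classifications are fair coins, with $j$ ones among the first $m$. The mixture of likelihood ratios

$$L_m=2^m\int_0^1p^j(1-p)^{m-j}\,dp=\frac{1}{(m+1)\,2^{-m}\binom mj}\ge\frac{e^{S_m^2/(2m)}}{m+1}$$

is a nonnegative martingale with mean one. The last step is Hoeffding's inequality. Since $|S_m|\ge k_m$ forces $L_m\ge1/\kappa$, the fair walk stops with probability at most $\kappa$. By symmetry, it stops at the lower boundary with probability at most $\kappa/2$.

A walk with positive drift can be coupled to stay at or above the fair walk. If it stops at the lower boundary, then the fair walk has stopped at the lower boundary by that time. So the vote is wrong with probability at most $\kappa/2$. Negative drift is symmetric. □

### A.3 Proof of Lemma 4.4

*Proof.* By symmetry, it suffices to bound the expected number of queries with $\tau_n\le\tau^*-\epsilon$ by $C^{-1}\log(1/\epsilon)$. There are none unless $\epsilon<\tau^*$. In that case put

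$$J=[0,\tau^*],\qquad I=[\tau^*-\epsilon,\tau^*],\qquad H_n=\log\frac{\mu_n(J)}{\mu_n(I)}\ge0 .$$

We claim that

$$\mathbb E[H_{n+1}-H_n\mid\mathcal G_n]\le-C\,\mathbb I(\tau_n\le\tau^*-\epsilon). \tag{5}$$

Taking expectations and summing over $n$ then proves the lemma, because $H_n\ge0$ and $H_0\le\log(1/\epsilon)$.

If $\tau_n\ge\tau^*$, the update rescales all of $J$ by one factor, so $H_{n+1}=H_n$.

Suppose $\tau_n<\tau^*$, and condition on $\mathcal G_n$. Up to a common factor, which cancels in $H_{n+1}$, the update multiplies the density to the left of $\tau_n$ by a random number $\lambda$ and leaves the rest alone. Here $\lambda=\beta/\alpha$ with some probability $p\ge\alpha$, and $\lambda=\alpha/\beta$ otherwise. In particular, $\mathbb E\lambda\le\beta+\alpha=1$. The function

$$g(x)=\mathbb E\log(1-x+x\lambda),\qquad 0\le x\le1,$$

is concave, with $g(0)=0$ and $g'(0)=\mathbb E\lambda-1\le0$. So $g$ is nonincreasing.

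Let $a$ and $b$ be the fractions of the masses $\mu_n(J)$ and $\mu_n(I)$ that lie to the left of $\tau_n$. Then

$$\mathbb E[H_{n+1}-H_n\mid\mathcal G_n]=g(a)-g(b).$$

Since $I$ is the right end of $J$, we have $a\ge b$, so this drift is at most zero. If moreover $\tau_n\le\tau^*-\epsilon$, then $b=0$, while $a\ge1/2$ because $\tau_n$ is the median. The drift is then at most

$$g(1/2)=-p\log(2\alpha)-(1-p)\log(2\beta)\le-C .$$

This proves (5). □

### A.4 Proof of Theorem 4.5

*Proof.* Since $\delta<1$, we have $T_n^\delta\le\sum_{i<n}N_i^\delta$. The triangle inequality therefore gives, for every $n$,

$$T_n^\delta\,|\hat\tau_n(\delta)-\tau^*|\le B:=\sum_{i\ge0}N_i^\delta d_i .$$

By Lemma 4.3(b), the votes satisfy the hypothesis of Lemma 4.4. (An unending vote at $\tau^*$ freezes $H_n$, which is consistent with (5).) Apply Lemma 4.3(a) conditionally on each $\mathcal G_i$, and then (1):

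$$\mathbb E[B]\le K\,\mathbb E\sum_i d_i^s=K\int_0^1\mathbb E\,\#\{i:d_i\ge u^{1/s}\}\,du\le\frac{2K}{Cs}\int_0^1\log\frac1u\,du=\frac{2K}{Cs}.$$

This is (2). Since $T_n\ge n$, the quantity in (3) is at most $n^{r-\delta}B$, and (3) follows. □

## B PROOF OF PROPOSITION 5.1

The idea is to keep every query on one side of $\tau^*$, so that early errors cannot cancel. We then show that a single vote often carries a fixed share of the total weight.

*Proof.* Let $\varphi=(1+\sqrt5)/2$ and $\alpha=\varphi/2$, so that $\kappa=2\beta=\varphi^{-2}<1/2$. Take $\tau^*=1/2$ and

$$Z(\tau)=\begin{cases}\frac12-(\frac12-\tau)^2,&\tau<1/2,\\ 1,&\tau\ge1/2.\end{cases}$$

This rule is cumulative with margin $(1,2)$, and every vote ends almost surely. Below, $K$ denotes constants that depend only on $\delta$ and may change from line to line.

**Step 1: the queries.** Let $u_n=2\mu_n([1/2,1])$, so $u_0=1$. If $u_n=1$, then $\tau_n=1/2$, the vote is surely $1$, and $u_{n+1}=\varphi^{-2}$. If $u_n<1$, then $\tau_n<1/2$, and $u_n$ is multiplied by $\varphi$ or $\varphi^{-2}$. By induction, $u_n\in\{1,\varphi^{-1},\varphi^{-2},\dots\}$.

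Thus every $\tau_n\le\tau^*$, and no two consecutive $d_n$ vanish. Also $d_1=(1-\varphi^{-1})/2>1/6$. Writing $W_n=\sum_{i<n}N_i^\delta$, we obtain

$$T_{n+1}^\delta\,|\hat\tau_{n+2}(\delta)-\tau^*|\ge\frac{N_n^\delta}{6W_{n+2}}. \tag{6}$$

For $n\ge2$, let $b_n$ be the smallest positive $d_i$ with $i<n$. The density $f_n$ is constant on $(1/2-b_n,1/2)$. Hence

$$0<d_n<b_n\quad\Longrightarrow\quad \frac{d_n}{b_n}\ge\mu_n([\tau_n,1/2])=\frac{1-u_n}{2}>\frac16. \tag{7}$$

**Step 2: the vote lengths.** Put $M(d)=d^{-4}\log(1/d)$ for $0<d<1/2$, and $M(0)=1$. Then $M\ge1$. We claim that a vote at $1/2-d$, with length $N$ and result $Y$, satisfies

$$\mathbb E[N^\delta\mid Y]\le KM(d)^\delta,\qquad \mathbb P\big(N\ge M(d)/K\big)\ge\tfrac14. \tag{8}$$

For $d=0$ the vote is deterministic, so assume $d>0$. Then $|\theta|=2d^2$. For $t\ge1$, inequality (4) with $m=\lfloor tM(d)\rfloor$ gives

$$\mathbb P(N>tM(d))\le K\sqrt{(1+\log t)/t}.$$

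Since $\delta<1/4$, this yields $\mathbb E[N^\delta]\le KM(d)^\delta$. Each classification takes either value with probability at least $1/4$, and an initial run of equal values of a fixed length decides the vote. So both values of $Y$ have probability bounded below, and the first claim follows.

For the second claim, Hoeffding's inequality shows that $|S_m-\theta m|\ge k_m/2$ for some $m\in[2^j,2^{j+1})$ with probability at most $2\cdot2^{-j/8}$. So there is $m_0$, independent of $d$, such that with probability at least $3/4$ we have $|S_m-\theta m|<k_m/2$ for all $m>m_0$. For sufficiently small $d$, two further facts hold.

- We have $\mathbb P(N\le m_0)\le1/2$. Indeed, as $d\to0$ this probability tends to its value for the fair walk, which is at most $\kappa$.
- Every $m\le M(d)/8$ satisfies $m/\log(m+1)\le d^{-4}/8$, and hence $|\theta|m\le k_m/2$.

Together these give $\mathbb P(N>M(d)/8)\ge1/4$. For the remaining values of $d$, the function $M$ is bounded and $N\ge1$ suffices.

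**Step 3: one vote carries a fixed share.** Let $w_i=M(d_i)^\delta$ and $V_n=\sum_{i<n}w_i$. On $(0,1/2)$, the function $M$ is decreasing and satisfies $M(d/6)\le KM(d)$. So (7) gives $w_n\le KV_n$ for $n\ge2$.

Apply Lemma 4.4 with $\epsilon=e^{-Cn/16}$, followed by Markov's inequality. With probability at least $1/2$, fewer than $n/4$ queries have $d_i\ge\epsilon$. At least $\lfloor n/2\rfloor\ge n/4$ of the first $n$ distances are positive, so on this event one of them lies in $(0,\epsilon)$. Since $V_n\ge1$ always, it follows that $\liminf_n n^{-1}\mathbb E\log V_n>0$. On the other hand,

$$\log V_n\le\log V_2+\sum_{i=2}^{n-1}\frac{w_i}{V_i},$$

where $V_2$ is constant and the summands are bounded. So there is $\eta>0$ such that $\mathbb P(w_n\ge\eta V_n)\ge\eta$ for infinitely many $n$. This event belongs to $\mathcal G_n$. For those $n$, the second part of (8) therefore gives

$$\mathbb P\big(N_n^\delta\ge\eta V_n/K\big)\ge\eta/4 .$$

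The algorithm chooses its queries using only the results of the votes. Given all the results, $N_i$ thus has the law of a vote length at $\tau_i$ conditioned on $Y_i$. The first part of (8) now gives

$$\mathbb E[W_{n+2}/V_n]\le K\,\mathbb E[V_{n+2}/V_n]\le K'$$

for a constant $K'$. By Markov's inequality, $W_{n+2}>8K'V_n/\eta$ with probability at most $\eta/8$.

Consequently, for infinitely many $n$, the right side of (6) is at least $\eta^2/(48KK')$ with probability at least $\eta/8$. □
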